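\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From any decoder to the data:\\ global convergence of SGD for optimal transport auto-encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of latent variable models by stochastic gradient descent (SGD) on the primal form of optimal transport, in which the encoder must match its aggregated posterior to the prior. This problem is non-convex even when the decoder is linear in its parameters. We prove that SGD nevertheless finds the data distribution. For infinitely wide ReLU decoders in the kernel regime, smooth convex Lipschitz costs, and near-optimal encoders with a slowly vanishing KL regularizer, the model converges almost surely to the data distribution in Wasserstein distance. The result holds for every data distribution with bounded support, every latent dimension, and every initial decoder of positive Sobolev smoothness. No noise is injected. With a fixed regularizer, SGD brings the blurriness down to the noise level of the decoder, which is the best guarantee available even for global minimizers. The constraint on the encoder is essential: without it the algorithm trains a variational auto-encoder, and it can remain far from the data forever.
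\end{abstract}

\section{Introduction}

A generative model is usually fitted by running SGD on a discrepancy between the data distribution $P_X$ and the model distribution $P_G$. Optimal transport (OT) was brought into this area in the hope that its gradients would lead to the data even from a poor starting point \cite{ACB}. Bousquet, Gelly, Tolstikhin, Simon-Gabriel and Sch\"olkopf \cite{VEGAN} showed that the OT cost is the reconstruction cost of an auto-encoder whose aggregated posterior $Q_Z$ is constrained to equal the prior $P_Z$. This led to Wasserstein auto-encoders \cite{WAE}. They argued that the constraint sets this approach apart from variational auto-encoders (VAEs) \cite{KW}, that it can avoid blurry outputs, and that primal gradients behave differently from dual ones.

Whether training actually reaches the data is a separate question, and it does not follow from the theory of wide networks. That theory uses the convexity of the loss as a function of the network's output. The OT cost is not convex in the decoder $G$, and it has many poor critical points. Moreover, no smooth decoder fits the data when their support is disconnected or has larger dimension than the latent space. A successful run must then leave every bounded set of decoders, so one cannot assume that the iterates converge and examine the limit.

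We prove global convergence in this situation. Our contributions are the following.
\begin{enumerate}
\item For infinitely wide ReLU decoders in the kernel regime, SGD on the primal problem with a vanishing KL regularizer satisfies $W_1(P_X,P_{G_n})\to0$ almost surely (Theorem~\ref{thm:main}). The data may be any distribution with bounded support, and the schedule does not depend on them.
\item With a fixed decoder variance $\sigma^2$, SGD reduces the mean squared reconstruction error to at most $\sigma^2$ in every direction (Theorem~\ref{thm:fixed} and Corollary~\ref{cor:blur}). The constant is sharp.
\item These guarantees can fail if one drops the constraint $Q_Z=P_Z$, replaces the primal gradient by the dual one, or truncates the spectrum of the decoder (Section~\ref{sec:implications}).
\end{enumerate}

\paragraph{Related work}
Our objective is the entropic OT cost, used for generative modeling in \cite{GPC}. The closest result is that of Sanjabi et al.\ \cite{SBRL}, who prove that SGD with an approximate inner solver reaches stationary points of this objective. They do not bound the distance from such points to the data. Global guarantees have required further structure, such as data produced by a one-layer generator \cite{LLDD} or a mixture of two Gaussians \cite{SEM}. Statistical analyses of Wasserstein auto-encoders \cite{CB24} take the minimization as given. The mean-field theorem of Chizat and Bach \cite{ChB} concerns convex losses, and assumes a well-spread initialization and a convergent flow.

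For finite latent spaces, M\'erigot, Santambrogio and Sarrazin \cite{MSS} bound the error of gradient descent started from well-separated points. They name Wasserstein regression with linearly parametrized maps as a problem for future work. Convergence to critical points and Langevin exploration in the finite setting are studied in \cite{PCP} and \cite{GGZ}. We know of no earlier proof that SGD on an OT objective with a continuous latent space reaches an arbitrary data distribution.

Several ingredients of our proof have a history. The instability of a code whose posterior variance exceeds the temperature underlies deterministic annealing \cite{RGF}; compare also the saddle property of principal curves \cite{DS}. The smoothness and the Hessian of entropic OT are studied in \cite{CCL,SEM}. The avoidance of unstable equilibria by stochastic algorithms goes back to \cite{Pem,BD}, and the alignment of gradient noise with negative curvature is a hypothesis in \cite{DKLH}. Here that alignment is a consequence of the primal formulation.

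\medskip
Section~\ref{sec:prelim} describes the costs and decoders. Section~\ref{sec:main} states the convergence theorems and the three estimates behind them. Section~\ref{sec:implications} compares the algorithm with its relatives, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Notations and preliminaries}\label{sec:prelim}

The data distribution $P_X$ is any probability measure on the closed unit ball of $\R^d$. It may be the empirical measure of a training set. The latent space $\Z$ is the sphere $\mathbb S^m$, $m\ge1$, and the prior $P_Z$ is uniform, so that codes are normalized Gaussian vectors. We assume no relation between $m$ and $d$. We write $\|\cdot\|_p$ for the norm of $L^p(P_Z)$ and $\ip{\cdot}{\cdot}_2$ for the inner product of $L^2(P_Z)$.

A decoder is a square integrable map $G\colon\Z\to\R^d$, and $P_G$ is the law of $G(Z)$ for $Z\sim P_Z$. An encoder is a conditional law $Q(Z|X)$, and $Q_Z$ is the law of $Z$ that it induces when $X\sim P_X$. The OT cost $W_c(P_X,P_G)$ is the infimum of $\E\,c(X,Y)$ over couplings of $P_X$ and $P_G$, and $W_1,W_2$ are the usual Wasserstein distances. Theorem~1 of \cite{VEGAN} states that
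\begin{equation}\label{eq:primal}
W_c(P_X,P_G)=\inf_{Q\colon Q_Z=P_Z}\E\,c\bigl(X,G(Z)\bigr).
\end{equation}

We consider costs $c(x,y)=\varrho(y-x)$, where $\varrho$ is convex and $C^3$, its derivatives of orders one to three are bounded by some $L\ge1$, and
\[
\varrho(0)=0,\qquad \nabla\varrho(0)=0,\qquad \nabla^2\varrho(0)\succ0 .
\]
There are two main examples. The {\bf Huber cost} has $\varrho(u)=\beta(|u|)$, where $\beta(0)=\beta'(0)=0$ and $\beta''$ is a smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. It coincides with $\frac12|x-y|^2$ whenever $x$ and $y$ lie in the unit ball. The {\bf smoothed Euclidean distance} has $\varrho(u)=\sqrt{t^2+|u|^2}-t$ for some $t>0$.

\subsection{Wide decoders and their kernels}

If the last layer of a network is trained, or if all layers of an infinitely wide network are trained in the kernel regime \cite{JGH}, then an SGD step at the code $z$ adds a vector multiple of $K(\cdot,z)$ to the decoder, for a fixed kernel $K$. We assume that $K$ is continuous and rotation invariant, that $K(z,z)=1$, and that its eigenvalue $\kappa_\ell$ on spherical harmonics of degree $\ell$ satisfies
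\begin{equation}\label{eq:kernel}
C^{-1}(1+\ell)^{-2s}\le\kappa_\ell\le C(1+\ell)^{-2s}\qquad\text{for some }s>m/2 .
\end{equation}
For ReLU networks with at least two hidden layers, \eqref{eq:kernel} holds with $2s=m+1$ when all layers are trained, and with $2s=m+3$ when only the last one is \cite{BB}.

Let $\cH$ be the reproducing kernel Hilbert space of $\R^d$-valued functions associated with $K$, and let $K$ also denote the integral operator. Then
\[
\|v\|_2\le\|v\|_\infty\le\|v\|_\cH,\qquad \ip{Kr}{v}_\cH=\ip{r}{v}_2\qquad(v\in\cH,\ r\in L^2).
\]
By \eqref{eq:kernel}, $\cH$ is the Sobolev space $H^s$ with an equivalent norm.

The initial decoder $G_1$ need not belong to $\cH$. We only ask that $G_1\in H^\theta$ for some $\theta\in(0,s]$. This allows constant decoders, all finite ReLU networks, and decoders with jumps along smooth hypersurfaces. Constants $C$ may depend on $d$, $\varrho$, $K$, $G_1$ and the schedule below, but not on $P_X$.

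\section{Minimizing the primal by stochastic gradient descent}\label{sec:main}

\subsection{The algorithm and its convergence}

We add the regularizer of the VAE to \eqref{eq:primal} and keep the constraint. For $\sigma\in(0,1]$ let
\begin{equation}\label{eq:F}
F_\sigma(G):=\inf_{Q\colon Q_Z=P_Z}\ \E\,c\bigl(X,G(Z)\bigr)+\sigma^2\,\E\,D_{\mathrm{KL}}\bigl(Q(Z|X),P_Z\bigr).
\end{equation}
Then $W_c(P_X,P_G)\le F_\sigma(G)$, and $F_\sigma$ is nondecreasing in $\sigma$. The optimal joint law of $(X,Z)$ is unique, and we call it $\pi_{G,\sigma}$.

Step $n\ge1$ of the algorithm belongs to the \emph{epoch} $j=\lfloor\log_2n\rfloor$. Each epoch has a parameter $\sigma_j$ and a step size
\[
\eta_j=\eta_0\,2^{-\alpha j},\qquad \eta_0>0,\quad \tfrac12<\alpha<\tfrac23 .
\]
At step $n$ we draw one pair $(X_n,Z_n)$. Its conditional law given the past must be within total variation distance $\eta_j$ of $\pi_{G_n,\sigma_j}$. We then take a gradient step on the reconstruction cost of this pair:
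\begin{equation}\label{eq:sgd}
G_{n+1}=G_n-\eta_j\,K(\cdot,Z_n)\,\nabla_yc\bigl(X_n,G_n(Z_n)\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\sigma_j^2=(1+j)^{-a}$ with $0<a\le1/(6s+10)$. For every $P_X$ and every initial decoder $G_1\in H^\theta$, almost surely
\[
W_c(P_X,P_{G_n})=O\!\left(\frac{\log\log n}{(\log n)^a}\right).
\]
In particular, $W_1(P_X,P_{G_n})\to0$ almost surely.
\end{theorem}

The implied constant is random. The theorem concerns the whole sequence of model distributions, although the decoders themselves need not converge.

\paragraph{Fixed regularization}
Write $\nabla c$ and $\nabla^2c$ for the derivatives in $y$, evaluated at $(X,G(Z))$. Under $\pi_{G,\sigma}$, define
\[
r_G(z):=\E[\nabla c\,|\,Z=z],\qquad S_G:=\E\,\Cov(\nabla c\,|\,Z).
\]
Where the cost is quadratic, $r_G(Z)=G(Z)-\E[X|Z]$ is the \emph{bias} of the decoder, and $S_G=\E\,\Cov(X|Z)$ measures how much the inputs that share a code differ. The latter is the source of blurriness identified in \cite{VEGAN}. We call $G$ \emph{$\delta$-blurry} if the matrix inequality
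\begin{equation}\label{eq:sharp}
S_G\preceq\sigma^2\,\E[\nabla^2c]+\delta I
\end{equation}
fails.

\begin{theorem}\label{thm:fixed}
Let $\sigma_j=\sigma\in(0,1]$ for all $j$. For every $P_X$ and every $G_1\in H^\theta$, the following holds almost surely. For each $\delta>0$, the set of steps $n$ at which $\|r_{G_n}\|_2>\delta$ or $G_n$ is $\delta$-blurry has asymptotic density zero.
\end{theorem}

\subsection{Removing the bias and the blur}

The gradient of $F_\sigma$ in $\cH$ is $Kr_G$. A small gradient does not by itself imply a small bias, because $K$ suppresses high frequencies and the decoder may oscillate more and more. However, the bias is a Lipschitz function of the \emph{output} $G(z)$, so it cannot oscillate much faster than $G$ does. This gives the first estimate.

\begin{proposition}\label{prop:bias}
Let $G=G_1+h$ with $h\in\cH$. For all $N\ge\max(1,\|h\|_\cH)$ and $A\ge1$,
\[
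\|r_G\|_2^2\le CA^{s+1}N\,\|Kr_G\|_\cH+\frac{C}{\sigma^2}\left(\frac{1+\|G\|_1}{A}+N^{-\theta/s}\right).
\]
\end{proposition}

What matters is that $N$ enters the first term linearly. Once the step sizes add up to $t$, the decoder has moved by $O(\sqrt t)$, while the gradient is typically $o(1/\sqrt t)$. Their product tends to zero, as along a Cerami sequence in critical point theory. Any higher power of $N$ would be too large.

The blur is removed by a second-order effect. Call a function \emph{additive} if it has the form $a(X)+b(Z)$, and let $w^\perp$ be the component of $w\in L^2(\pi_{G,\sigma})$ orthogonal to all additive functions. The Hessian of $F_\sigma$ is the form
\begin{equation}\label{eq:hess}
\Hess_G(v,e):=\E\bigl[v(Z)^{\top}\nabla^2c\;e(Z)\bigr]-\sigma^{-2}\,\E\bigl[\ip{\nabla c}{v(Z)}^\perp\,\ip{\nabla c}{e(Z)}^\perp\bigr].
\end{equation}
It is bounded on $L^2$, so it defines a compact self-adjoint operator on $\cH$.

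\begin{proposition}\label{prop:curv}
If $G$ is $\delta$-blurry with $0<\delta\le1$, then $\Hess_G$ has an eigenvalue on $\cH$ that is at most $-e^{-C/\sigma^2}\delta^{2s+1}$.
\end{proposition}

This bound does not deteriorate as $G$ becomes rough. Moreover, the negative term in \eqref{eq:hess} is part of the variance of the stochastic gradient. SGD is therefore noisy in every direction of negative curvature, and this makes it leave blurry decoders.

\begin{proposition}\label{prop:escape}
Under the schedule of either theorem, the expected number of steps $n$ in epoch $j$ at which $G_n$ is $\frac1{1+j}$-blurry is at most $2^{3\alpha j/2+o(j)}$.
\end{proposition}

Since $3\alpha/2<1$, these steps form an exponentially small fraction of the epoch.

\section{Implications: relations to VAEs, WGAN, and finite networks}\label{sec:implications}

\subsection{The 2-Wasserstein distance: blurriness and the role of the constraint}

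In this subsection $c$ is the Huber cost, and $\bar G$ denotes $G$ followed by the projection onto the unit ball. Theorem~\ref{thm:main} gives $W_2(P_X,P_{\bar G_n})\to0$. When the outputs lie in the ball, $F_\sigma/\sigma^2$ is, up to an additive constant, the objective of a VAE with Gaussian decoder variance $\sigma^2$, minimized over encoders with $Q_Z=P_Z$.

\begin{corollary}\label{cor:blur}
Let $\sigma_j=\sigma$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Cov(X)$. Almost surely, for every $\delta>0$ and all $n$ outside a set of density zero,
\[
W_2^2(P_X,P_{\bar G_n})\le\E_{\pi_{G_n,\sigma}}|X-\bar G_n(Z)|^2\le\sum_{i=1}^d\min(\sigma^2,\lambda_i)+\delta .
\]
The bound is sharp. If $d\sigma^2\le1$ and $P_X$ is uniform on $\{-\sigma,\sigma\}^d$, then the unique global minimizer of $F_\sigma$ has $W_2^2(P_X,P_G)=d\sigma^2$.
\end{corollary}

\paragraph{Relation to VAE}
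Removing the constraint from \eqref{eq:F} gives a VAE with exact inference. The update \eqref{eq:sgd} is unchanged, and only the law of the sampled pair differs. This is enough to lose the guarantee.

\begin{proposition}\label{prop:vae}
Let $d=1$, let $P_X$ be uniform on $\{-\frac12,\frac12\}$, and fix a sufficiently small $\sigma$. Run \eqref{eq:sgd} with pairs drawn from the optimal unconstrained encoder. There is $G_1\in H^{1/4}$ such that, with probability at least $1-C\eta_0^2/\sigma^2$, we have $W_1(P_X,P_{G_n})\ge\frac18$ for all $n$.
\end{proposition}

In this example the reconstructions are accurate, but the two modes are generated in the wrong proportions. Under the constraint, wrong proportions force some codes to serve both modes. This creates blur, which SGD then removes.

\subsection{The 1-Wasserstein distance: primal and dual gradients}

For the smoothed Euclidean distance, $W_c$ differs from $W_1$ by at most $t$. Theorem~\ref{thm:main} thus applies to a smoothed form of the objective of the Wasserstein GAN (WGAN) \cite{ACB}. We show in Appendix~\ref{app:details} that $r_G=\nabla\psi\circ G$, where $\psi$ is the optimal critic of the regularized problem. A dual method with an exact critic therefore replaces $\nabla_yc(X_n,G_n(Z_n))$ in \eqref{eq:sgd} by its conditional mean $r_{G_n}(Z_n)$. The two updates have the same expectation, but the dual one lacks the noise used in Proposition~\ref{prop:escape}.

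\begin{remark}
Theorem~\ref{thm:main} is false for the dual update. Let $\varrho$ be radial, let $P_X$ be symmetric about a hyperplane $V$, and let $G_1$ take values in $V$. By uniqueness, $\pi_{G_1,\sigma}$ is invariant under reflecting $X$, so $r_{G_1}$ is parallel to $V$. By induction every dual iterate takes values in $V$. Hence $W_1(P_X,P_{G_n})\ge\E\operatorname{dist}(X,V)$ for all $n$. Such initializations are not generic, but the primal iteration succeeds from them as well.
\end{remark}

\subsection{Decoders of finite width}

Training the last layer of a network of finite width $k$ is the iteration \eqref{eq:sgd} with a kernel $K^{(k)}$ of finite rank. For a given initial decoder, the guarantee passes to all sufficiently wide networks.

\begin{corollary}\label{cor:finite}
Suppose that $K^{(k)}\to K$ uniformly. Let $G_n^{(k)}$ be the iterates for $K^{(k)}$, started at $G_1$, with exact encoders and the schedule of Theorem~\ref{thm:main}. Then for every $\delta>0$,
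\[
\lim_{n\to\infty}\ \limsup_{k\to\infty}\ \Pr\bigl[W_1(P_X,P_{G_n^{(k)}})>\delta\bigr]=0 .
\]
\end{corollary}

Our theorems cannot be explained by an absence of bad local minima in large finite models. These persist at every bandwidth.

\begin{proposition}\label{prop:band}
Let $m=d=1$, let $c$ be the Huber cost, and let $P_X$ be uniform on $\{-\frac12,\frac12\}$. There is $\sigma_*>0$ such that for all $\sigma\le\sigma_*$ and all $\ell\ge1$, the restriction of $F_\sigma$ to trigonometric polynomials of degree at most $\ell$ has a local minimum with $W_2^2(P_X,P_G)\ge\frac14-\frac2{\pi^2}>0$.
\end{proposition}

The trapped decoder oscillates at the highest frequency available to it. Condition \eqref{eq:kernel} excludes such traps, because each frequency is learned within a constant factor as fast as half that frequency.

\section{Conclusion}\label{sec:conclusion}

SGD on the primal form of OT fits any data distribution with bounded support, despite the non-convexity of the objective. The polynomial spectrum of a ReLU decoder removes the bias, and the randomness of the encoder removes the blur. The constraint $Q_Z=P_Z$ then turns good reconstructions into good samples.

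The analysis has limits. It assumes a fixed kernel and a nearly optimal encoder at each step. It gives only a logarithmic rate, and we do not know whether a polynomial rate holds for all data. It covers a cost that is quadratic on the range of the data, but not the unclipped quadratic cost. The case $\sigma=0$, and the relaxation of the constraint by a finite penalty as in \cite{VEGAN}, remain open.

\appendix

\section{Further details on the regularized objective}\label{app:details}

We write $\Lambda$ for a quantity in $[1,e^{C/\sigma^2}]$ that does not depend on $G$. Its value may change from line to line.

\paragraph{The optimal encoder}
The regularizer in \eqref{eq:F} is the relative entropy of the joint law with respect to $P_X\otimes P_Z$. We use the following standard fact \cite[Section~4]{Nutz}. For a bounded measurable cost, the entropic OT problem has a unique minimizer, and the logarithm of its density is an additive function minus the cost divided by $\sigma^2$.

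We apply this to $c(x,G(z))-c(0,G(z))$, which is bounded by $L$, and write $p_G$ for the density of $\pi_{G,\sigma}$. Additive terms cancel in cross ratios, so
\[
e^{-4L/\sigma^2}\le\frac{p_G(x,z)\,p_G(x',z')}{p_G(x,z')\,p_G(x',z)}\le e^{4L/\sigma^2}.
\]
Multiplying by the denominator and integrating over $(x',z')$ gives
\begin{equation}\label{eq:density}
e^{-4L/\sigma^2}\le p_G\le e^{4L/\sigma^2}.
\end{equation}
In particular, there is a bounded function $f$ such that the law of $X$ given $Z=z$ is $\mu_{G(z)}$, where $\mu_y(dx)\propto e^{(f(x)-c(x,y))/\sigma^2}P_X(dx)$. The critic $\psi(y)=-\sigma^2\log\int e^{(f(x)-c(x,y))/\sigma^2}P_X(dx)$ satisfies
\[
\nabla\psi(y)=\E_{\mu_y}\nabla_yc,\qquad \nabla^2\psi(y)=\E_{\mu_y}\nabla_y^2c-\sigma^{-2}\Cov_{\mu_y}(\nabla_yc).
\]
Hence
\begin{equation}\label{eq:lip}
r_G=\nabla\psi\circ G,\qquad |\nabla\psi|\le L,\qquad \operatorname{Lip}(\nabla\psi)\le C\sigma^{-2}.
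\end{equation}
Keeping the encoder fixed while changing the decoder gives
\begin{equation}\label{eq:descent}
F_\sigma(G+v)\le F_\sigma(G)+\ip{r_G}{v}_2+\tfrac L2\|v\|_2^2 .
\end{equation}

\paragraph{Second-order expansion}
We first bound the projection $w\mapsto w^\perp$ in the supremum norm.

\begin{lemma}\label{lem:proj}
Let $\nu$ be a law of $(X,Z)$ whose density with respect to $P_X\otimes P_Z$ lies in $[1/\Lambda,\Lambda]$. Define $w^\perp$ and all expectations with respect to $\nu$. Then $\|w^\perp\|_\infty\le\Lambda\|w\|_\infty$ for bounded $w$. If also $\E[w|Z]=0$, then $\E(w-w^\perp)^2\le\Lambda\,\E\bigl(\E[w|X]^2\bigr)$.
\end{lemma}

\begin{proof}
The measure $\nu$ dominates $\epsilon\,\nu_X\otimes\nu_Z$ for some $\epsilon\ge1/\Lambda$. It is thus a mixture of this product, with weight $\epsilon$, and another coupling of the same marginals. So on centered functions of $X$, the operator $Ua=\E[\E[a|Z]\,|X]$ has norm at most $1-\epsilon$, both in $L^\infty$ and in $L^2$. Set
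\[
a=\sum_{i\ge0}U^i\,\E\bigl[w-\E[w|Z]\,\big|\,X\bigr],\qquad b=\E[w-a\,|\,Z].
\]
Then $w-a-b$ has conditional mean zero given $X$ and given $Z$, so it equals $w^\perp$. Both bounds follow by summing the geometric series.
\end{proof}

\begin{lemma}\label{lem:expand}
For every decoder $G$ and all bounded $v,e\colon\Z\to\R^d$,
\[
\Bigl\|\frac{p_{G+v}}{p_G}-1\Bigr\|_\infty\le\Lambda\|v\|_\infty,\qquad
\bigl|\ip{r_{G+v}-r_G}{e}_2-\Hess_G(v,e)\bigr|\le\Lambda\|v\|_\infty^2\|e\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $u=\log(p_{G+v}/p_G)$ and $w=-\sigma^{-2}[c(X,(G+v)(Z))-c(X,G(Z))]$. Then $u-w$ is additive, and $|u|\le8L/\sigma^2$ by \eqref{eq:density}. The two couplings have the same marginals, so $e^u-1$ is orthogonal to additive functions under $\pi_{G,\sigma}$.

Equivalently, $u$ is orthogonal to additive functions under $\nu\propto\frac{e^u-1}{u}\,\pi_{G,\sigma}$, where the fraction equals $1$ at $u=0$. Thus $u$ is the function $w^\perp$ computed under $\nu$. Lemma~\ref{lem:proj} applies to $\nu$ and gives $\|u\|_\infty\le\Lambda\|v\|_\infty$. The first claim follows.

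Now take projections under $\pi_{G,\sigma}$. We have $|e^u-1-u|\le\Lambda u^2$ and $u^\perp=w^\perp$. Lemma~\ref{lem:proj} and Taylor's formula for $w$ give, uniformly,
\[
e^u-1=(e^u-1)^\perp=-\sigma^{-2}\ip{\nabla c}{v}^\perp+O(\Lambda\|v\|_\infty^2).
\]
Also, $\nabla_yc(X,G+v)-\nabla c$ is $O(|v|)$ and equals $\nabla^2c\;v+O(|v|^2)$. Substituting these estimates into
\[
\ip{r_{G+v}}{e}_2=\E_{\pi_{G,\sigma}}\Bigl[\frac{p_{G+v}}{p_G}\,\ip{\nabla_yc(X,G+v)}{e}\Bigr]
\]
proves the second claim.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:bias}}

Let $e^{\tau\Delta}$ be the heat semigroup on the sphere, with kernel $q_\tau$. The Li--Yau inequality \cite{LY} states that $|\nabla q_\tau|^2/q_\tau-\partial_\tau q_\tau\le\frac m{2\tau}q_\tau$. Integrating it and applying Cauchy--Schwarz gives $\int|\nabla q_\tau|\,dP_Z\le\sqrt{m/(2\tau)}$. Since $|\nabla q_\tau|$ depends only on the distance between its arguments, $\nabla e^{\tau\Delta}$ has norm at most $C\tau^{-1/2}$ on both $L^1$ and $L^\infty$. Together with the identity $\ip{u-e^{\tau\Delta}u}{\phi}_2=\int_0^\tau\ip{\nabla u}{\nabla e^{t\Delta}\phi}_2\,dt$, this yields
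\begin{equation}\label{eq:heat}
\|\nabla e^{\tau\Delta}u\|_1\le C\tau^{-1/2}\|u\|_1,\qquad \|u-e^{\tau\Delta}u\|_1\le C\tau^{1/2}\|\nabla u\|_1 .
\end{equation}

Put $\tau_0=(AN)^{-2/s}$, $\tau=\tau_0/A^2$ and $G'=G-(I-e^{\tau_0\Delta})^{\lceil s\rceil}G$. Expanding in spherical harmonics and using the upper bound in \eqref{eq:kernel}, we get
\[
\|G-G'\|_2\le C\tau_0^{\theta/2}\|G_1\|_{H^\theta}+C\tau_0^{s/2}\|h\|_\cH\le C\bigl(N^{-\theta/s}+A^{-1}\bigr).
\]
The function $G'$ is a fixed linear combination of $e^{i\tau_0\Delta}G$ for $1\le i\le\lceil s\rceil$. So $\|\nabla G'\|_1\le C\tau_0^{-1/2}\|G\|_1$. Write $r=r_G$ and $r'=\nabla\psi\circ G'$. By \eqref{eq:lip} and \eqref{eq:heat},
\[
\|r-e^{\tau\Delta}r\|_1\le2\|r-r'\|_1+C\tau^{1/2}\|\nabla r'\|_1
\le\frac C{\sigma^2}\Bigl(N^{-\theta/s}+\frac{1+\|G\|_1}A\Bigr).
\]
The lower bound in \eqref{eq:kernel} gives $\|e^{\tau\Delta}r\|_\cH\le C\tau^{-s/2}\|r\|_2\le CA^{s+1}N$. Since $|r|\le L$, we conclude with
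\[
\|r\|_2^2=\ip{r}{e^{\tau\Delta}r}_2+\ip{r}{r-e^{\tau\Delta}r}_2\le\|Kr\|_\cH\,\|e^{\tau\Delta}r\|_\cH+L\,\|r-e^{\tau\Delta}r\|_1 .
\]

\subsection{Proof of Proposition~\ref{prop:curv}}

Choose a unit vector $\omega\in\R^d$ on which \eqref{eq:sharp} fails, and let $\zeta=\ip{\nabla c-r_G(Z)}{\omega}$. Then $|\zeta|\le2L$, $\E[\zeta|Z]=0$, and
\[
\E\zeta^2\ge\sigma^2\,\E[\omega^{\top}\nabla^2c\;\omega]+\delta .
\]
Let $\phi_1,\dots,\phi_M$ be an orthonormal basis of the spherical harmonics of degree at most $\ell$. Then $M\ge\ell$, and $\sum_i\phi_i^2\equiv M$ by rotation invariance. Set $v_i=\phi_i\omega$. Functions of $Z$ are additive, so $\ip{\nabla c}{v_i}^\perp=(\phi_i\zeta)^\perp$.

The projection removes only a bounded total amount from these $M$ functions. Indeed, Bessel's inequality and \eqref{eq:density} give, for almost every $x$,
\[
\sum_i\E[\phi_i\zeta\,|\,X=x]^2=\sum_i\ip{\phi_i}{\zeta(x,\cdot)\,p_G(x,\cdot)}_2^2\le\Lambda .
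\]
By Pythagoras and the second part of Lemma~\ref{lem:proj}, $\sum_i\E\bigl((\phi_i\zeta)^\perp\bigr)^2\ge M\,\E\zeta^2-\Lambda$. Therefore
\[
\frac1M\sum_i\Hess_G(v_i,v_i)\le-\sigma^{-2}\Bigl(\delta-\frac\Lambda M\Bigr).
\]
Take $\ell=\lceil2\Lambda/\delta\rceil$. Then $\Hess_G(v_i,v_i)\le-\delta/2$ for some $i$, while $\|v_i\|_\cH^2\le C(1+\ell)^{2s}$ by \eqref{eq:kernel}. The Rayleigh quotient of $v_i$ gives the stated bound on the lowest eigenvalue.

\subsection{Descent estimates}

The following holds under both schedules. For a step $n$ in epoch $j$, write $F_n=F_{\sigma_j}(G_n)$, $r_n=r_{G_n}$ and $g_n=Kr_n$. The stochastic gradient in \eqref{eq:sgd} has $\cH$-norm at most $L$, and its mean under $\pi_{G_n,\sigma_j}$ is $g_n$. Hence
\begin{equation}\label{eq:decomp}
G_{n+1}=G_n-\eta_j(g_n+b_n+\xi_n),\qquad \|b_n\|_\cH\le C\eta_j,\quad\|\xi_n\|_\cH\le2L,
\end{equation}
where $b_n$ is determined by the past and the $\xi_n$ are martingale differences. By \eqref{eq:descent} and the monotonicity of $F_\sigma$ in $\sigma$,
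\begin{equation}\label{eq:onestep}
F_{n+1}\le F_n-\eta_j\|g_n\|_\cH^2-\eta_j\ip{g_n}{\xi_n}_\cH+C\eta_j^2 .
\end{equation}
The squared step sizes from epoch $j$ onwards add up to $O(2^{(1-2\alpha)j})$. We draw three consequences.

First, let $D_j$ be the sum of $\eta_j\|g_n\|_\cH^2$ over epoch $j$. Summing \eqref{eq:onestep} and using $F_n\ge0$ gives
\begin{equation}\label{eq:diss}
\E\sum_jD_j\le C .
\end{equation}

Second, apply Doob's inequality to the martingale in \eqref{eq:onestep}, started at step $2^j$. It ever exceeds $1/j$ in absolute value with probability $O(j^22^{(1-2\alpha)j})$. By Borel--Cantelli, almost surely, for all large $j$,
\begin{equation}\label{eq:mono}
F_{n'}\le F_n+3/j\qquad\text{whenever }n'\ge n\ge2^j .
\end{equation}
So $F_n$ is almost surely bounded. Since $\varrho(u)\ge|u|/C-C$, the same is true of $\|G_n\|_1$.

Third, the accumulated noise in \eqref{eq:decomp} is an $L^2$-bounded martingale in $\cH$, so it is almost surely bounded. The accumulated terms $b_n$ are bounded too. The step sizes up to the end of epoch $j$ add up to $O(\eta_j2^j)$. Applying Cauchy--Schwarz to the terms $g_n$ and using \eqref{eq:diss}, we find a finite random constant $C'$ such that $N_j:=C'(\eta_j2^j)^{1/2}$ satisfies
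\begin{equation}\label{eq:norm}
N_j\ge\max(1,\|G_n-G_1\|_\cH)\ \text{ throughout epoch }j,\qquad
2^{-j}\sum_{n=2^j}^{2^{j+1}-1}N_j^2\|g_n\|_\cH^2=C'^2D_j .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:escape}}

Fix a large $j$, and write $\eta=\eta_j$ and $\sigma=\sigma_j$. Under either schedule, $e^{C/\sigma^2}=2^{o(j)}$. In this proof $\Lambda$ denotes any deterministic quantity of size $2^{o(j)}$. In particular, $\Lambda\eta^{p}\to0$ for each $p>0$.

By Proposition~\ref{prop:curv}, there is $\gamma_0\ge1/\Lambda$ such that the Hessian at every $\frac1{1+j}$-blurry decoder has an eigenvalue $-\gamma$ with $\gamma_0\le\gamma\le C\sigma^{-2}$. Set
\[
T=\Bigl\lceil\frac{2\log(1/\eta)}{\eta\gamma_0}\Bigr\rceil,\qquad\text{so that }\eta T\le\Lambda .
\]
Suppose that $G_n$ is $\frac1{1+j}$-blurry and that the steps $n,\dots,n+T$ lie in epoch $j$. We condition on the past up to step $n$ and claim that
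\begin{equation}\label{eq:claim}
\E\sum_{i<T}\eta\|g_{n+i}\|_\cH^2\ge\sqrt\eta/\Lambda .
\end{equation}
Let $v_i=G_{n+i}-G_n$ and $V=\max_{i\le T}\E\|v_i\|_\cH^2$. By \eqref{eq:decomp}, Cauchy--Schwarz and the orthogonality of martingale differences,
\[
V\le3\eta T\ \E\sum_{i<T}\eta\|g_{n+i}\|_\cH^2+\Lambda\eta .
\]
So it suffices to prove that $V\ge\sqrt\eta/\Lambda$. In doing so we may assume that $V\le\sqrt\eta$.

\paragraph{The unstable coordinate}
Let $e$ be an eigenvector of $\Hess_{G_n}$ with eigenvalue $-\gamma$ and $\|e\|_\cH=1$. Put
\[
u_i=\ip{v_i}{e}_\cH-\gamma^{-1}\ip{g_n}{e}_\cH,\qquad \chi_i=\ip{\xi_{n+i}}{e}_\cH .
\]
Lemma~\ref{lem:expand} and \eqref{eq:decomp} give
\[
u_{i+1}=(1+\eta\gamma)u_i-\eta\chi_i-\eta\epsilon_i,\qquad|\epsilon_i|\le\Lambda\|v_i\|_\cH^2+C\eta .
\]
With $w_i=(1+\eta\gamma)^{-i}$ and $Y=\eta\sum_{i<T}w_{i+1}\chi_i$, this recursion sums to
\[
Y-u_0=-w_Tu_T-\eta\sum_{i<T}w_{i+1}\epsilon_i .
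\]
For large $j$ we have $\eta\gamma\le1$, so the choice of $T$ gives $w_T\le\eta$. Also $\E|u_T|\le\sqrt V+L/\gamma\le\Lambda$. Since $\E Y=0$ and $u_0$ is fixed by the conditioning, $|u_0|\le\E|Y-u_0|$. It follows that
\begin{equation}\label{eq:upper}
\E|Y|\le2\,\E|Y-u_0|\le\Lambda(\eta+V).
\end{equation}

\paragraph{The noise in that coordinate}
Constants are additive, and $\nabla^2c\succeq0$. Thus, under $\pi_{G_n,\sigma}$, formula \eqref{eq:hess} gives
\[
\Var\ip{\nabla c}{e(Z)}\ge\E\bigl(\ip{\nabla c}{e(Z)}^\perp\bigr)^2\ge\sigma^2\gamma .
\]
The conditional variance of $\chi_i$ is the same variance, computed with the decoder $G_{n+i}$ and the sampling law of step $n+i$. By the first part of Lemma~\ref{lem:expand} and the Lipschitz continuity of $\nabla_yc$, the two differ by at most $\Lambda\|v_i\|_\cH+C\eta$. Hence $\E\chi_i^2\ge\sigma^2\gamma-\Lambda\eta^{1/4}\ge\sigma^2\gamma/2$ for large $j$. Summing a geometric series gives $\eta\sum_{i<T}w_{i+1}^2\ge1/(6\gamma)$, so
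\[
\E Y^2\ge\eta\sigma^2/12 .
\]
Since $|\chi_i|\le2L$, the Azuma--Hoeffding inequality gives $\E Y^4\le C(\eta^2T)^2\le\Lambda\eta^2$. By H\"older's inequality,
\[
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac{\sqrt\eta}\Lambda .
\]
Comparing with \eqref{eq:upper} yields $V\ge\sqrt\eta/\Lambda$, which proves \eqref{eq:claim}.

\paragraph{Counting}
Multiply \eqref{eq:claim} by the indicator that $G_n$ is blurry, remove the conditioning, and sum over all but the last $T$ steps of the epoch. Each term of $D_j$ is counted at most $T$ times. By \eqref{eq:diss}, the expected number of blurry steps is at most
\[
T+\Lambda\eta^{-1/2}\,T\,\E D_j\le\Lambda\eta^{-3/2}=2^{3\alpha j/2+o(j)} .
\]

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fixed}}

By Proposition~\ref{prop:escape}, the expected fractions of $\frac1{1+j}$-blurry steps are summable over the epochs. So these fractions tend to zero almost surely. Fix an outcome for which this holds, $\sum_jD_j<\infty$, and \eqref{eq:mono} and \eqref{eq:norm} hold. From now on, $C$ may depend on this outcome.

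\paragraph{Fixed regularization}
Average Proposition~\ref{prop:bias} over epoch $j$, with $N=N_j$. By \eqref{eq:norm} and Cauchy--Schwarz, the average of $\|r_n\|_2^2$ is at most
\[
CA^{s+1}\sqrt{D_j}+C\sigma^{-2}\bigl(A^{-1}+N_j^{-\theta/s}\bigr).
\]
Letting $j\to\infty$ and then $A\to\infty$ shows that this average tends to zero. So both kinds of exceptional steps form a vanishing fraction of the epochs, and hence a set of density zero. This proves Theorem~\ref{thm:fixed}.

\paragraph{Vanishing regularization}
Let $J$ be large. Since $\sum_jD_j<\infty$, there is $j\in[J/2,J)$ with $D_j\le1/J$. Write $\sigma=\sigma_j$. By \eqref{eq:norm} and Markov's inequality, at least half of the steps in epoch $j$ satisfy
\[
N_j\|g_n\|_\cH\le CJ^{-1/2}\le C\sigma^{6s+10},
\]
where the last inequality uses $a\le1/(6s+10)$. Choose such a step $n$ at which $G_n$ is not $\frac1{1+j}$-blurry. Apply Proposition~\ref{prop:bias} with $A=\sigma^{-6}$. Since $N_j$ grows geometrically, it gives $\|r_n\|_2\le C\sigma^2$. Taking the trace in \eqref{eq:sharp}, we obtain, under $\pi_{G_n,\sigma}$,
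\[
\E|\nabla c|^2=\|r_n\|_2^2+\operatorname{tr}S_{G_n}\le C\sigma^2 .
\]
We also have
\[
|\ip{r_n}{G_n}_2|\le\|g_n\|_\cH\|G_n-G_1\|_\cH+\|r_n\|_2\|G_1\|_2\le C\sigma^2 .
\]

These bounds control the reconstruction cost. Choose $R$ such that $c(x,y)\ge2L$ whenever $|x|\le1$ and $|y|>R$. For such $x,y$, convexity gives $c\le\ip{\nabla_yc}{y-x}\le\ip{\nabla_yc}{y}+L$, and hence $c\le2\ip{\nabla_yc}{y}$. For $|y|\le R$ we have $c\le C|\nabla_yc|^2$, because $\nabla^2\varrho(0)\succ0$ and $\nabla\varrho$ vanishes only at $0$. Therefore
\[
\E\,c\le C\,\E|\nabla c|^2+2\,\E\bigl[\ip{r_n}{G_n}\mathbf 1_{|G_n|>R}\bigr]
\le C\,\E|\nabla c|^2+2|\ip{r_n}{G_n}_2|+2R\|r_n\|_2\le C\sigma^2 .
\]

To bound $F_n$ we use a block approximation, as in \cite{CDPS}. Partition the unit ball into at most $C\sigma^{-2d}$ cells of diameter at most $\sigma^2$. Draw $(X,Z)$ from $\pi_{G_n,\sigma}$, and draw $X'$ from $P_X$ conditioned on the cell of $X$. The law of $(X',Z)$ is feasible in \eqref{eq:F}. Its cost is at most $\E\,c+L\sigma^2$. Its regularizer is the mutual information of $X'$ and $Z$, which is at most the logarithm of the number of cells. Hence $F_n\le C\sigma^2\log(2/\sigma)$.

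Finally, \eqref{eq:mono} shows that every step $n'$ in epoch $J$ satisfies
\[
W_c(P_X,P_{G_{n'}})\le F_{n'}\le F_n+3/j\le CJ^{-a}\log J .
\]
This is the rate in Theorem~\ref{thm:main}. Convergence in $W_1$ follows from $|u|\le C\bigl(\varrho(u)+\sqrt{\varrho(u)}\bigr)$.

\subsection{Proofs of Corollaries~\ref{cor:blur} and~\ref{cor:finite}}

\paragraph{Corollary~\ref{cor:blur}}
The Huber cost has $\beta'(t)\ge\min(t,2)$. So for $|x|\le1\le|y|$,
\[
\ip{\nabla_yc(x,y)}{y/|y|}\ge\frac{2(|y|-1)}{|y|+1}.
\]
Averaging over $x$ gives $\min(1,|G-\bar G|)\le C|r_G|$ pointwise. The function $\nabla_yc$ is bounded and Lipschitz, and $\nabla_yc(X,\bar G)=\bar G-X$. Hence $\nabla c$ is within $C\|r_G\|_2$ of $\bar G(Z)-X$ in $L^2(\pi_{G,\sigma})$.

Suppose that $\|r_G\|_2\le\delta\le1$ and that \eqref{eq:sharp} holds. Since $\nabla^2c\preceq I$, we get
\[
\E\bigl|\bar G(Z)-\E[X|Z]\bigr|^2\le C\delta^2,\qquad \E\,\Cov(X|Z)\preceq(\sigma^2+C\delta)I .
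\]
We also have $\E\,\Cov(X|Z)\preceq\Cov(X)$. Taking the trace in an eigenbasis of $\Cov(X)$ and applying Theorem~\ref{thm:fixed} proves the bound.

For sharpness, drop the constraint on the law of $X$ in \eqref{eq:F} and minimize over the conditional laws of $X$ given $Z$. The Gibbs variational principle gives
\begin{equation}\label{eq:lower}
F_\sigma(G)\ge\Phi(G):=\E\,\psi_0(G(Z)),\qquad\psi_0(y):=-\sigma^2\log\int e^{-c(x,y)/\sigma^2}P_X(dx),
\end{equation}
with equality if the minimizing joint law has $X$-marginal $P_X$. Let $P_X$ be uniform on $\{-\sigma,\sigma\}^d$. Equality then holds at $G=0$. For $0<|y|\le1$,
\[
\psi_0(y)-\psi_0(0)=\sum_i\bigl(y_i^2/2-\sigma^2\log\cosh(y_i/\sigma)\bigr)>0,
\]
and projecting $y$ onto the ball does not increase $\psi_0$. So $G=0$ is the unique minimizer, and it has $W_2^2=d\sigma^2$.

\paragraph{Corollary~\ref{cor:finite}}
Fix $n$, and couple the samples of the two runs maximally at each step. While the samples agree, \eqref{eq:sgd} and induction give $\|G_i^{(k)}-G_i\|_\infty\le C_n\|K^{(k)}-K\|_\infty$ for $i\le n$. By Lemma~\ref{lem:expand}, the probability of a disagreement before step $n$ tends to zero as $k\to\infty$. Thus $W_1(P_{G_n^{(k)}},P_{G_n})\to0$ in probability, and Theorem~\ref{thm:main} completes the proof.

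\subsection{Proof of Proposition~\ref{prop:vae}}

The optimal unconstrained encoder is $Q(dz|x)\propto e^{-c(x,G(z))/\sigma^2}P_Z(dz)$. With this encoder, \eqref{eq:sgd} is SGD on
\[
D(G)=-\sigma^2\,\E_{P_X}\log\int e^{-c(X,G(z))/\sigma^2}P_Z(dz).
\]
Let $G^\circ$ equal $-\frac12$ on a spherical cap of mass $\frac14$ and $\frac12$ elsewhere. Let $\mathcal O=\{G:\|G-G^\circ\|_\infty\le\sigma/2\}$. For $G\in\mathcal O$ the cost is quadratic, and both normalizing integrals lie in $[e^{-1/8}/4,1]$. Hence $\Pr[X\ne G^\circ(Z)\,|\,Z]\le Ce^{-1/(8\sigma^2)}$. For small $\sigma$ this gives
\[
|\E[X|Z]-G^\circ(Z)|\le\sigma/4,\qquad\E[(G(Z)-X)^2|Z]\le\sigma^2 .
\]
The second derivative of $D$ in a direction $v$ is $\E\,v(Z)^2-\sigma^{-2}\,\E\Var\bigl((G(Z)-X)v(Z)\,|\,X\bigr)$. It is nonnegative by the second bound, so $D$ is convex on $\mathcal O$.

Consider the decoders in $\mathcal O$ that are constant on the cap and on its complement. By the first bound, the continuous map $G\mapsto\E[X|Z=\cdot]$ sends this square into itself. Brouwer's theorem gives a fixed point $G_1$. It is a critical point of $D$, it lies in $H^{1/4}$, and $\|G_1-G^\circ\|_\infty\le\sigma/4$.

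Let $h_n=G_n-G_1$. While $\|h_n\|_\cH\le\sigma/4$ we have $G_n\in\mathcal O$, and convexity gives $\ip{\nabla D(G_n)}{h_n}_\cH\ge0$. The conditional expectation of $\|h_{n+1}\|_\cH^2$ is then at most $\|h_n\|_\cH^2+L^2\eta_j^2$. Stopping at the first exit from this ball and applying Markov's inequality bounds the probability of an exit by $C\eta_0^2/\sigma^2$. For $G\in\mathcal O$, mass at least $\frac14$ must travel a distance of at least $1-\sigma/2$, so $W_1(P_X,P_G)\ge\frac18$.

\subsection{Proof of Proposition~\ref{prop:band}}

Parametrize the circle by an angle $\vartheta$, and let $G_b=b\cos\ell\vartheta$. The law of $G_b$ is symmetric, so \eqref{eq:lower} is an equality at $G_b$. It therefore suffices to find $b$ such that $G_b$ is a local minimum of $\Phi$. For $|y|\le\frac32$,
\[
\psi_0(y)=\tfrac12y^2+\tfrac18-\sigma^2\log\cosh\frac y{2\sigma^2}.
\]
The function $b\mapsto\Phi(G_b)$ does not depend on $\ell$. As $\sigma\to0$, it converges uniformly on $[\frac12,1]$ to $b^2/4-b/\pi+\frac18$. Let $b$ be a minimizer on this interval. Then $b\to2/\pi$, so $b$ is interior for small $\sigma$.

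The gradient $\psi_0'(G_b)$ is even in $\vartheta$, has period $2\pi/\ell$, and has mean zero. Its projection onto polynomials of degree at most $\ell$ is thus a multiple of $\cos\ell\vartheta$. That multiple vanishes by the choice of $b$, so $G_b$ is critical.

Write $\psi_0''(G_b)=c_0+2c_1\cos2\ell\vartheta+\cdots$, where the omitted frequencies exceed $2\ell$ and the coefficients do not depend on $\ell$. For $v=v_0+p\cos\ell\vartheta+q\sin\ell\vartheta$ with $\deg v_0<\ell$, the Hessian of $\Phi$ equals
\[
c_0\|v_0\|_2^2+\tfrac12(c_0+c_1)p^2+\tfrac12(c_0-c_1)q^2 .
\]
Since $\Phi$ is rotation invariant and $G_b$ is critical, the Hessian vanishes on $\sin\ell\vartheta$. Thus $c_1=c_0$. The function $1-\psi_0''$ is an approximate identity as $\sigma\to0$, and the law of $G_b$ has density $1/(\pi b)$ at $0$. Hence $c_0\to\frac12$.

For small $\sigma$ the Hessian is therefore positive definite on $\{q=0\}$. Every polynomial near $G_b$ can be moved into this subspace by a small rotation, so $G_b$ is a local minimum. Finally,
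\[
W_2^2(P_X,P_{G_b})\ge\E\bigl(|G_b|-\tfrac12\bigr)^2=\frac{b^2}2-\frac{2b}\pi+\frac14\ge\frac14-\frac2{\pi^2}.
\]

\end{document}
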